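# BACW: Bound-Aware Column Weighting for Active Matrix Completion on Arbitrary Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling makes low-rank matrix completion cheaper, but its guarantees assume that every entry can be queried, and they deteriorate when the matrix is coherent. We study the problem with both conveniences removed. The matrix is any $m\times n$ matrix of rank $r$, only the entries of a given mask can be queried, and all but $F$ of them must be recovered. We propose *BACW*, which accepts a prediction when some weighting of inspected columns gives a small bound on its error. On every mask it uses $\tilde O(r^2(m+n+mn/F))$ queries. On a regular mask, this improves on non-adaptive sampling by a factor of up to the degree. We also prove a lower bound for each individual mask. The two bounds are governed by the same function of the mask's degrees, with factors $r$ and $r^2$ respectively, and both exponents occur. A variant tolerates noise. Our results concern queries and not running time.

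## 1 Introduction

When the entries of a matrix are expensive to measure, it is natural to choose each measurement in light of the earlier ones. Ruchansky et al. (2015) formulated this *active completion* problem as a trade-off between the number of queries and the reconstruction error. Adaptivity is known to remove the need for incoherence on one side of the matrix (Krishnamurthy and Singh, 2013, 2014). The standard method reads a few columns in full and expresses the others in their span.

Often a full column cannot be read. In **Recommendation**, a user can rate only the items that they have consumed. In **Pool-Based Labeling**, only the pairs present in an unlabeled dataset can be annotated. In both cases a mask, which the learner does not choose, specifies the entries that exist. The mask need not contain a single complete $2\times2$ submatrix.

To our knowledge, the best guarantee that holds for every mask $G$ and every rank-$r$ matrix is the passive one: $\tilde O(r(m+n)|G|/F)$ random entries leave at most $F$ errors. We ask how much adaptivity can improve on this, and which properties of the mask matter.

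We make three contributions.

- We introduce **Bound-Aware Column Weighting (BACW)**, which uses $\tilde O(r^2(m+n+mn/F))$ queries on every mask, in $O(\log^2(mn))$ batches (Theorem 4.1). A version with $r^3$ in place of $r^2$ tolerates noise (Theorem 3.1).
- We define a quantity $\Psi$ from the degrees in submatrices of the mask. For $r\ge\log(mn)$, it determines the query complexity of **every mask**, up to a factor $r$ and logarithmic factors in the queries and in $F$ (Theorems 4.1 and 5.1).
- We show that the factor $r$ cannot be removed. The full mask has complexity linear in $r$, whereas another dense mask requires $r^{2-o(1)}$ (Theorem 5.2).

**Related Work.** Earlier results fall into two groups.

**(i) Passive methods.** Exact recovery from random entries requires incoherence (Candès and Recht, 2009) or sampling by leverage scores (Chen et al., 2015). Without such conditions, uniform samples still recover most rows and columns (Kelner et al., 2023). Arbitrary sampling distributions are treated by Srebro et al. (2004), whose counting argument gives the passive bound above, and by Hazan et al. (2023). With a near-linear sample, these guarantees allow errors on an inverse-polylogarithmic *fraction* of the mask.

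**(ii) Adaptive methods.** Krishnamurthy and Singh (2014) and Balcan and Zhang (2016) use $\tilde O(\mu rn)$ queries, where $\mu$ is the coherence of the column space. Ramazanli and Póczos (2020) use a sparsity parameter in place of coherence. These methods, like cross approximation (Bebendorf, 2000), may query any entry.

Our weighting resembles the federated learning method of Kiselman and Levy (2026). They value the peers of a target client through the weights that minimize a bias–variance bound on its error, with no reference to similarity. Our cost has a similar form, with columns in the role of clients. Several tools are borrowed:

- Describing a small superset by a short fingerprint is the container method of Kleitman and Winston (1982).
- We use the elliptical potential argument (Abbasi-Yadkori et al., 2011), and a spanner argument in the spirit of Awerbuch and Kleinberg (2008).
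- Peeling off disjoint spanning sets goes back to Nagamochi and Ibaraki (1992). Our use of it is inspired by the counting of low-weight codewords in Khanna et al. (2024).
- We count zero patterns by the method of Rónyai et al. (2001).

## 2 Problem Setup

**Active Completion on a Mask.** An unknown matrix $M\in\mathbb R^{m\times n}$ has rank at most $r\le\min\{m,n\}$. The learner knows $r$, a mask $G\subseteq[m]\times[n]$, and an error budget $F>0$. It adaptively queries entries of $G$, receiving answers $Y_{ia}$, and then predicts every entry of $G$. It *succeeds* if at most $F$ predictions are wrong. We consider two alternative models.

**Assumption 2.1 (Exact Answers).** $Y=M$, and a prediction is wrong unless it equals $M_{ia}$.

**Assumption 2.2 (Noisy Answers).** $M\in[0,1]^{m\times n}$, and $Y$ is any fixed table with $|Y_{ia}-M_{ia}|\le\gamma$, for a known $\gamma\in(0,1/2]$. A prediction is wrong if it differs from $M_{ia}$ by more than $7d\gamma$.

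To define $d$, put $\rho=2r$ and $\lambda=16\gamma^2/\rho$. Then $d$ is the least positive integer such that $2^j>(1+j/\lambda)^\rho$ for all $j\ge d$. Thus $d=O(r\log(2r/\gamma))$.

Let $q_r(G,F)$ be the least query budget with which a randomized learner succeeds with probability at least $3/4$ for every $M$, under Assumption 2.1. Put $L=\lceil\log_2(mn)\rceil+20$. The notation $\tilde O$ hides powers of $L$ and, in the noisy model, of $\log(1/\gamma)$.

**The Complexity of a Mask.** For a nonempty $H\subseteq G$, let $k_H$ and $\ell_H$ be the largest numbers of entries of $H$ in one row and in one column. The effective numbers of rows and columns are
$$s_H=|H|/k_H,\qquad t_H=|H|/\ell_H .$$
Call $H$ a *window* if $H=G\cap(A\times B)$ for some sets $A$ of rows and $B$ of columns. Define
$$\Psi_R(G,F)=\max_{\text{windows }H:\ |H|>F}\ \min\Big\{|H|,\ R\Big(s_H+t_H+\frac{s_Ht_H}{F}\Big)\Big\},$$
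where an empty maximum is zero. Always $\Psi_R(G,F)\le R(m+n+mn/F)$.

## 3 Our Basic Approach

**Design Philosophy: Locating the Errors Before Correcting Them.** A small random sample yields a rank-$r$ predictor $\hat M$ that is accurate on most of the mask. Making it accurate almost everywhere by further random sampling is expensive. We look instead for a set that contains nearly all of its errors and at most half of the mask. We accept $\hat M$ outside this set and start again inside it.

**Formulation: Weighted Peers.** In the noisy model, call an entry *clean* if $|Y_{ia}-\hat M_{ia}|\le2\gamma$, and *faulty* if $|Y_{ia}-\hat M_{ia}|>6d\gamma$. In the exact model, an entry is clean if $\hat M_{ia}=M_{ia}$ and faulty otherwise.

The residual $M-\hat M$ has rank at most $\rho$, so its entries have the form $\langle u_i,v_a\rangle$ with $u_i,v_a\in\mathbb R^\rho$. Fix a row and a target column with vector $v$. The target's *peers* are inspected columns whose entry in this row is clean. Let $B=(b_1,\dots,b_j)$ list their vectors. For weights $\alpha\in\mathbb R^j$, define the cost
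$$\mathcal L_B(v;\alpha)=\frac1\lambda\Big\|v-\sum_l\alpha_lb_l\Big\|^2+\|\alpha\|^2,\qquad \mathcal L_B(v)=\min_\alpha\mathcal L_B(v;\alpha).$$
The first term is the bias of the weighted peers. The second measures how much the weights amplify their noise.

**Lemma 3.1 (Optimal Weights).** *Let $\Sigma=\lambda I+\sum_lb_lb_l^\top$.*

1. *The optimal weights are $\alpha_l=b_l^\top\Sigma^{-1}v$, and $\mathcal L_B(v)=v^\top\Sigma^{-1}v$.*
2. *For every $u$, we have $\langle u,v\rangle^2\le\mathcal L_B(v)\big(\lambda\|u\|^2+\sum_l\langle u,b_l\rangle^2\big)$.*
3. *If each $b_l\in[-1,1]^\rho$ has cost greater than $1$ with respect to its predecessors, then $j<d$.*

Thus a small cost certifies a small error, and each row needs fewer than $d$ peers. This leads to our first guarantee, proved in Appendix B.5.

**Theorem 3.1.** *Under Assumption 2.2, BACW succeeds with probability at least $3/4$ using $\tilde O\big(\Psi_{r^3}(G,F/(2L^3))\big)$ queries.*

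**Challenges.** **(i)** The target's vector is unknown, so we cannot evaluate its cost. **(ii)** The peers' vectors are also unknown. They cannot in general be estimated, because the residual vanishes on most of the mask.

### 3.1 From Weights to Covers

For (i), we consider all vectors that are cheap in most rows of the target column. Even together, they are expensive in only a few rows. For (ii), we treat the peers' vectors as advice. The advice is short enough that any choice which explains a sample of errors also explains half of the rest.

A *segment* is a set of $D$ entries in one column. Fix $\hat M$ and a collection of disjoint segments.

**Definition 3.1.** A *cover family of complexity $h$* is a family $\mathcal C$ of at most $e^h$ sets of entries with two properties.

1. Each member contains at most $D/(4L)$ entries of each segment.
2. For every set $J$ of segments, the answers on $J$ determine a subfamily $\mathcal C(J)\subseteq\mathcal C$. Some member of $\mathcal C(J)$ contains all faulty entries of $J$.

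**Lemma 3.2.** *Under Assumption 2.2, let $\hat M\in[0,1]^{m\times n}$ have rank at most $r$, and put $\eta=1/(8Ld)$. If each segment has at most $\eta D$ unclean entries, there is a cover family of complexity $\tilde O(r^3m/D)$.*

The proofs for this section are in Appendix A.

### 3.2 Illustrative Case Study: Regular Masks

Let $m=n$, and let $G$ have exactly $k$ entries in each row and column. For $F<nk$,
$$\Psi_R(G,F)=\min\{nk,\ R(2n+n^2/F)\}.$$
For fixed rank, BACW therefore leaves one error per row on average after $\tilde O(n)$ queries, whatever the value of $k$. The passive bound for this task is $\tilde O(nk)$, the size of the mask. No better non-adaptive design exists.

**Proposition 3.1.** *On such a mask, every non-adaptive learner with $q\le nk/4$ exact queries makes at least $nk/(32\max\{1,2q/n\})$ errors in expectation on some matrix of rank at most one.*

## 4 Our Refined Approach

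The advice in Lemma 3.2 names $\tilde O(r^2m/D)$ peers and spends $\rho$ numbers on each. With exact answers we can save a factor $r$, and Section 5 shows that no further power of $r$ can be saved.

### 4.1 Describing the Peers Economically

Without noise, the cost reduces to its bias term. An entry is certified when some weighting of the peers has zero bias. Many peers are needed only when each is uncertified in few rows. We show that such a peer is a sparse combination of vectors computable from the earlier advice, up to a part that is irrelevant to the remaining rows. The length of its description is then proportional to the number of rows that it helps.

**Lemma 4.1.** *Under Assumption 2.1, let $\hat M$ have rank at most $r$, let $D\ge8rL^2$, and put $\eta=1/(64rL^2)$. If each segment has at most $\eta D$ unclean entries, there is a cover family of complexity $\tilde O(r^2m/D)$.*

**Theorem 4.1.** *For every mask,*
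$$q_r(G,F)\le\tilde O\big(\Psi_{r^2}(G,F/(2L^3))\big)\le\tilde O\Big(r^2\Big(m+n+\frac{mn}F\Big)\Big).$$
*BACW attains this bound in $O(L^2)$ batches of queries.*

The proofs for this section are in Appendix B.

### 4.2 Handling Irregular Masks

To obtain $\Psi$, we split the mask into pieces and compare each piece with a window.

**Lemma 4.2.** *The mask $G$ can be partitioned into at most $L^3$ pieces with the following property. Each piece $H$ lies in a rectangle $A\times B$ for which some window $H'$ of $G$ satisfies*
$$|H'|\ge|H|/2,\qquad s_{H'}\ge\frac{|A|}{16L^3},\qquad t_{H'}\ge\frac{|B|}{16L^3}.$$

### 4.3 Final Algorithm

BACW gives each piece the error budget $F/L^3$. It predicts arbitrarily on pieces no larger than this budget, and runs Algorithm 1 on the others in parallel. Inside Algorithm 1, $m$ and $n$ are the dimensions of the piece's rectangle, while $L$ keeps its global value.

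The parameters $\eta$ and $h$ come from Lemma 3.2 or Lemma 4.1. In the exact model, the *candidates* are all matrices of rank at most $r$. In the noisy model, they form an entrywise $\gamma$-net of such matrices with entries in $[0,1]$. Appendix B.4 shows that the candidates produce at most $e^{h_0}$ different sets of unclean entries, where $h_0=\tilde O(r(m+n))$. All random draws are uniform and independent.

**Algorithm 1: BACW on a piece $H$ with error budget $F$**

Set $U\leftarrow H$, $\tau=\lceil2L/\eta\rceil$ and $\varepsilon=1/(64L^4\tau)$. Repeat at most $L$ times:

1. **Finish.** If $|U|<64rL^2n$, query all of $U$, output the answers, and stop.
2. **Cut.** Set $D=\lfloor|U|/(8n)\rfloor$. Cut each column of $U$ into segments, leaving fewer than $D$ entries over.
3. **Fit.** Query $\lceil(h_0+L)/\varepsilon\rceil$ random entries of $U$. Choose a candidate $\hat M$ for which all of them are clean.
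4. **Screen.** Query $\tau$ random entries of each segment. Keep the segment only if all of them are clean.
5. **Cover.** Start with no flagged entries, and let $X$ denote the set of unflagged faulty entries in kept segments. Set $g=\lceil2(h+L)\rceil$. Repeat at most $L$ times:
   - Query $\lceil8gL|U|/F\rceil$ random entries of $U$. If fewer than $g$ draws lie in $X$, leave this loop.
   - Take the first $g$ draws that lie in $X$, and query the set $J$ of their segments in full.
   - Flag a member of $\mathcal C(J)$ that contains these $g$ entries, if there is one.
6. **Settle.** Output $\hat M$ on the unflagged entries of kept segments, and remove them from $U$.

Any entries that remain are predicted arbitrarily.

**Proposition 4.1.** *Let $R=r^2$ in the exact model and $R=r^3$ in the noisy model. Algorithm 1 makes at most $\min\{|H|,\tilde O(R(m+n+mn/F))\}$ distinct queries, in $O(L^2)$ batches. It fails with probability at most $1/(4L^3)$.*

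## 5 Lower Bounds

Here $c>0$ is a universal constant. The proofs are in Appendix C.

**Theorem 5.1 (Every Mask).** *For all $G$, $r$ and $F$,*
$$q_r(G,F)\ge c\,(mn)^{-1/r}\,\Psi_r(G,32F).$$

**Theorem 5.2 (Both Exponents Occur).** *Let $m=n\ge\max\{r,64\}$ and $0<F\le n$.*

1. *The full mask has $q_r=\tilde\Theta(\min\{n^2,\ rn^2/F\})$.*
2. *For an infinite sequence of ranks $r$, and all such $n$, there is a mask with at least $n^2/8$ entries and $q_r\ge c\min\{n^2,\ r^{2-o(1)}n^2/F\}$.*

**Discussion.** For $r\ge\log_2(mn)$, the factor $(mn)^{-1/r}$ is at least $1/2$. Hence, for every mask,
$$\tfrac c2\,\Psi_r(G,32F)\ \le\ q_r(G,F)\ \le\ \tilde O\big(\Psi_{r^2}(G,F/(2L^3))\big).$$
In this range, features such as expansion or girth can change the complexity by at most a factor $r$ beyond their effect on $\Psi$, up to the logarithmic slack. Theorem 5.2 shows that this factor does occur, since its two masks have the same $\Psi_R$ up to constants.

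## 6 Conclusion

Weighting inspected columns so as to minimize an error bound gives an active completion method that needs no condition on the matrix beyond its rank, and none on the mask. For square matrices and $F\le n$, its worst-case query complexity is optimal up to logarithms and a factor $r^{o(1)}$.

Three limitations remain. Steps 3 and 5 use exhaustive search. For constant rank, the lower bound for an individual mask loses the factor $(mn)^{1/r}$, although the worst-case bound does not. Finally, we do not know whether $r^3$ is necessary in the noisy model.

## Appendix A: Proofs and Details for Section 3

### A.1 Proof of Lemma 3.1

For any $\alpha$, write $v=z+\sum_l\alpha_lb_l$. By Cauchy–Schwarz,
$$\langle u,v\rangle^2\le\big(\|z\|^2/\lambda+\|\alpha\|^2\big)\,u^\top\Sigma u .$$
This proves part 2. Taking $u=\Sigma^{-1}v$ gives $\mathcal L_B(v)\ge v^\top\Sigma^{-1}v$. The stated weights have $z=\lambda\Sigma^{-1}v$ and attain equality, which proves part 1.

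Appending a vector $b$ multiplies $\det\Sigma$ by $1+\mathcal L_B(b)$. Under the hypothesis of part 3, the AM–GM inequality gives
$$2^j\le\det\Sigma/\lambda^\rho\le\big(\operatorname{tr}\Sigma/(\rho\lambda)\big)^\rho\le(1+j/\lambda)^\rho .$$
Hence $j<d$. ∎

### A.2 Proof of Lemma 3.2

**Step 1: Bounded factors.** A matrix of rank at most $\rho$ with entries in $[-1,1]$ has a factorization with $u_i,v_a\in[-1,1]^\rho$. To see this, choose rows of maximum volume as a basis of the row space. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis.

Apply this to $M-\hat M$, and round each $v_a$ to a fixed grid $\mathcal V\subset[-1,1]^\rho$ of spacing at most $\gamma/\rho$. Then $\ln|\mathcal V|=\tilde O(r)$ and
$$|Y_{ia}-\hat M_{ia}-\langle u_i,v_a\rangle|\le2\gamma. \tag{1}$$
For a segment $c$, write $v_c$ for the vector of its column.

**Step 2: The family.** An *advice string* is a sequence of at most $md/(\eta D)$ pairs $(c,v)$, where $c$ is a segment and $v\in\mathcal V$. It builds a list $B_i$ for each row, starting from empty lists. The pair $(c,v)$ appends $v$ to $B_i$ whenever $c$ has a clean entry in row $i$ and $\mathcal L_{B_i}(v)>1$. By Lemma 3.1, each list has fewer than $d$ vectors.

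Call $v\in\mathcal V$ *plausible* for a segment $c$ if $\mathcal L_{B_i}(v)>1$ in at most $2\eta D$ rows of $c$. Flag the entry of $c$ in row $i$ if some plausible $v$ has $\mathcal L_{B_i}(v)>d$.

Let $\mathcal C$ consist of the flagged sets of all advice strings. Let $\mathcal C(J)$ consist of those from strings that name only segments of $J$. The answers on $J$ determine $\mathcal C(J)$, and
$$\ln|\mathcal C|\le\frac{md}{\eta D}\ln(1+mn|\mathcal V|)=\tilde O(r^3m/D).$$

**Step 3: Flagged sets are small.** Fix an advice string and a segment. Build a list $P$ by repeatedly appending a plausible $v$ with $\mathcal L_P(v)>1$. The process ends with $P=(p_1,\dots,p_j)$, where $j<d$.

Outside a set of at most $2\eta Dd=D/(4L)$ rows of the segment, every $p_l$ satisfies $\mathcal L_{B_i}(p_l)\le1$. Consider such a row $i$ and any plausible $v$. Write $v=z+\sum_l\alpha_lp_l$ with $\|z\|^2/\lambda+\|\alpha\|^2\le1$. The function $\sqrt{\mathcal L_{B_i}}$ is a norm bounded by $\|\cdot\|/\sqrt\lambda$. Therefore
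$$\sqrt{\mathcal L_{B_i}(v)}\le\|z\|/\sqrt\lambda+\sum_l|\alpha_l|\le\sqrt{j+1}\le\sqrt d,$$
and the entry in row $i$ is not flagged.

**Step 4: Covering $J$.** Start from the empty string. While some $c\in J$ has $v_c$ implausible, append $(c,v_c)$. More than $2\eta D$ rows of $c$ have cost above $1$, and at most $\eta D$ of them are unclean. Each step thus lengthens more than $\eta D$ lists. The total length is at most $md$, so the process ends within $md/(\eta D)$ steps.

By (1), every $b\in B_i$ satisfies $|\langle u_i,b\rangle|\le4\gamma$. Also $\lambda\|u_i\|^2\le16\gamma^2$. At an unflagged entry of $c\in J$ we have $\mathcal L_{B_i}(v_c)\le d$, since $v_c$ is plausible. Lemma 3.1 gives $|\langle u_i,v_c\rangle|\le4d\gamma$. By (1), the entry is not faulty. ∎

### A.3 Proof of Proposition 3.1

Put $Q=\max\{1,2q/n\}$. Let $M_{ia}=x_i\xi_a$, where the $x_i$ are Bernoulli with mean $1/(2Q)$, the $\xi_a$ are uniform signs, and all are independent.

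Fix the query set. At least half of the columns receive at most $Q$ queries, and they contain at least $nk/4$ unqueried entries. For such an entry $(i,a)$, with probability at least $1/(4Q)$ we have $x_i=1$ while $x_{i'}=0$ for every queried row $i'$ of column $a$. On this event the answers are independent of $\xi_a$, so the prediction is wrong with probability at least $1/2$. Summing over entries proves the claim. ∎

## Appendix B: Proofs and Details for Section 4

### B.1 Counting Outcomes

We need the argument of Rónyai et al. (2001) for adaptively chosen polynomials.

**Lemma B.1.** *Suppose a deterministic procedure on input $x\in\mathbb R^p$ makes at most $T$ adaptive tests "$f(x)=0$?", each with a polynomial of degree at most $\delta$. Then at most $(T\delta+1)^p$ answer sequences occur.*

*Proof.* Order the sequences that occur lexicographically, with "zero" first. For the $j$-th sequence, choose an input $x_j$ that produces it. Let $g_j$ be the product of the polynomials found to be nonzero along it, so that $g_j(x_j)\ne0$.

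For $i<j$, consider the first test at which the two sequences differ. Its polynomial vanishes at $x_i$ and divides $g_j$, so $g_j(x_i)=0$. Hence the $g_j$ are linearly independent. They have degree at most $T\delta$, and such polynomials span a space of dimension at most $(T\delta+1)^p$. ∎

### B.2 Proof of Lemma 4.1

Write $M_{ia}-\hat M_{ia}=\langle u_i,v_a\rangle$ in $\mathbb R^\rho$. Put $w=\lfloor D/(8rL^2)\rfloor$. Then $w\ge1$ and $\eta D\le w/4$.

**Step 1: The family.** We maintain a subspace $W_i$ for each row, initially zero, and a set of flagged entries, initially empty.

A *pass* over a segment visits its unflagged rows in order and collects vectors, starting with none. At row $i$, it checks whether a basis of $W_i^\perp$ has a vector outside the span of those collected. If so, it collects the first such vector and flags the segment's entry in row $i$. A pass flags at most $\rho$ entries. Afterwards,
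$$W_i^\perp\subseteq\operatorname{span}(\text{collected vectors})\quad\text{for every row $i$ of the segment that is still unflagged.}\tag{2}$$
If the pass collects $\varphi_1,\dots,\varphi_f$, it also produces *dual vectors* $y_1,\dots,y_f$ with $\langle\varphi_l,y_{l'}\rangle\ne0$ exactly when $l=l'$. Set $y_l=0$ for $l>f$. Step 3 specifies the choice of bases and dual vectors.

A *peeling* makes $w$ successive passes over every segment.

The procedure has one stage for each $\sigma=2^{\lceil\log_2D\rceil},\dots,4,2,1$. Each stage begins with a peeling. It then reads at most $4m\rho/(\sigma w)$ items of advice. An item consists of

- a segment $c$ and one of the $w$ passes just made over it;
- a set $I\subseteq[\rho]$ with $|I|\le\sigma$, and real numbers $(x_l)_{l\in I}$.

The item defines $v'=\sum_{l\in I}x_ly_l$ from the dual vectors of that pass. We add $v'$ to $W_i$ for every row $i$ in which $c$ has a clean, unflagged entry.

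After the last stage we peel once more and output the flagged set. Define $\mathcal C$ and $\mathcal C(J)$ from these outputs as in Appendix A.2. There are at most $L$ peelings, so each segment has at most $Lw\rho\le D/(4L)$ flagged entries.

**Step 2: Covering $J$.** Call an unflagged row $i$ of a segment $c$ *uncertified* if $v_c\notin W_i$. This set of rows can only shrink. We choose advice that maintains two invariants:

- $u_i\perp W_i$ for every row $i$;
- when stage $\sigma$ begins, each $c\in J$ has at most $\sigma w$ uncertified rows.

Both hold initially. Consider the peeling of stage $\sigma$ and a segment $c\in J$. A vector $\varphi$ collected at row $i$ has $\langle\varphi,v_c\rangle\ne0$ only if $i$ was uncertified. Different passes collect at different rows. Hence, in some pass, at most $\sigma$ collected vectors are not orthogonal to $v_c$.

It follows that some item defines a vector $v'$ such that $v_c-v'$ is orthogonal to everything collected in that pass. By (2), $v_c-v'\in W_i$ for every row of $c$ that remains unflagged. So, at any time during this stage, using the item has the same effect as adding $v_c$ itself. It preserves the first invariant, because $\langle u_i,v_c\rangle=0$ at clean entries.

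While some $c\in J$ has more than $\sigma w/2$ uncertified rows, use its item. At most $w/4$ of those rows are unclean, so $\sum_i\dim W_i$ grows by more than $\sigma w/4$. This sum is at most $m\rho$. Thus at most $4m\rho/(\sigma w)$ items are used, and the second invariant passes to the next stage.

After stage $\sigma=1$, each $c\in J$ has fewer than $w$ uncertified rows. In the final peeling, some pass over $c$ therefore collects only vectors orthogonal to $v_c$. By (2), $v_c\in W_i$ in every unflagged row of $c$. The first invariant gives $\langle u_i,v_c\rangle=0$ in those rows. Hence all faulty entries of $J$ are flagged.

**Step 3: Counting.** The discrete part of an item in stage $\sigma$ has at most $mnD(\rho+1)^\sigma=e^{O(\sigma L)}$ values. Over all stages, the discrete advice has $\exp(O(L^2m\rho/w))$ values. Fix one. What remains is a real vector $x$ of dimension $p\le4Lm\rho/w$.

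We implement the procedure with polynomial tests in $x$. Store each $W_i$ by its spanning vectors. Suppose that, at the start of a stage, their coordinates are polynomials in $x$ of degree at most $\delta$.

- Given independent vectors and a nonzero maximal minor, a new vector is independent of them exactly when one of at most $\rho$ bordering minors is nonzero. These tests select a basis of $W_i$.
- Cramer's rule, with denominators cleared, gives a basis of $W_i^\perp$ of degree at most $\rho\delta$.
- The passes use bordering minors of these vectors, which have degree at most $\rho^2\delta$.
- The adjugate of the last nonzero minor in a pass gives dual vectors of degree at most $\rho^2\delta$.

The vectors added in this stage thus have degree at most $\rho^2\delta+1$. Over all stages there are $2^{O(L)}$ tests, of degree $2^{O(L^2)}$, and their answers determine the flagged set. Lemma B.1 bounds the number of outputs by $\exp(O(pL^2))$. Consequently,
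$$\ln|\mathcal C|=O(L^3m\rho/w)=O(L^5r^2m/D).\qquad∎$$

### B.3 Proof of Lemma 4.2

Let $G_0$ be the part of $G$ not yet assigned to a piece. Group its rows and its columns into dyadic classes by their degrees in $G_0$. Some row class $A$ and column class $B$ give a set $H=G_0\cap(A\times B)$ with $|H|\ge|G_0|/L^2$. Take $H$ as the next piece. Since $mn\,e^{-L}<1$, at most $L^3$ pieces are taken.

To find the window, put $\theta=1/(8L^3)$ and $H_0=G\cap(A\times B)$. Obtain $H_{j+1}$ from $H_j$ by deleting the rows of degree greater than $|H_j|/(\theta|A|)$ and the columns of degree greater than $|H_j|/(\theta|B|)$. Each $H_j$ is a window.

In $L$ steps we delete at most $|A|/(8L^2)$ rows. As $A$ is a dyadic class, each row holds at most $2|G_0|/|A|\le2L^2|H|/|A|$ entries of $H$. So the deleted rows remove at most $|H|/4$ entries of $H$, and the same holds for columns. Thus $|H_j|\ge|H|/2$ for all $j\le L$.

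Since $|H_0|<2^L$, some $j<L$ has $|H_{j+1}|\ge|H_j|/2$. The window $H'=H_{j+1}$ then has $s_{H'}\ge\theta|A|/2$ and $t_{H'}\ge\theta|B|/2$. ∎

### B.4 Proof of Proposition 4.1

We analyze one round, conditionally on the past.

**Fit.** In the exact model, the unclean set is determined by the zero pattern of at most $mn$ quadratic polynomials in the $r(m+n)$ factor coordinates of the candidate. By Lemma B.1 we may take $h_0=r(m+n)\ln(2mn+1)$.

In the noisy model, use factors in $[-1,1]^r$ as in Appendix A.2, and divide each coordinate into intervals of length at most $\gamma/(2r)$. Two matrices whose factors lie in the same cell differ entrywise by at most $\gamma$. Choosing one matrix from each occupied cell gives the net, with $h_0=r(m+n)\ln\lceil4r/\gamma\rceil$.

In both models some candidate is clean everywhere, so Step 3 is feasible. By a union bound, $\hat M$ has at most $\varepsilon|U|$ unclean entries in $U$, except with probability $e^{-L}$.

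**Screen.** A segment with more than $\eta D$ unclean entries is kept with probability at most $e^{-2L}$. So, except with probability $e^{-L}$, no such segment is kept, and the cover lemma applies to the kept segments.

The expected number of entries in discarded segments is at most $\tau\varepsilon|U|=|U|/(64L^4)$. By Markov's inequality, it exceeds $|U|/8$ with probability at most $1/(8L^4)$.

**Cover.** The family $\mathcal C$ is now fixed. Consider one iteration of Step 5.

If $|X|>F/L$, the expected number of draws in $X$ is at least $8g$. By the Chernoff bound, the loop is then left with probability at most $e^{-g}\le e^{-L}$.

If the loop is not left, the $g$ selected entries are independent and uniform on $X$. A fixed set containing less than half of $X$ contains all of them with probability at most $2^{-g}$. Since $e^h2^{-g}\le e^{-L}$, the set that we flag contains at least half of $X$, except with probability $e^{-L}$. Such a set is available by Definition 3.1.

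Because $L$ halvings empty $X$, the loop ends with $|X|\le F/L$.

**Progress.** An entry that is not faulty is predicted correctly. In the noisy model, its error is at most $(6d+1)\gamma\le7d\gamma$. So the round makes at most $F/L$ wrong predictions.

The entries that stay in $U$ are those left over, discarded or flagged. They number at most $|U|/8+|U|/8+|U|/4=|U|/2$. The algorithm therefore finishes within $L$ rounds, with at most $F$ errors. For $L\ge20$, the failure probability is at most
$$L\Big(\frac1{8L^4}+(2L+2)e^{-L}\Big)\le\frac1{4L^3}.$$

**Queries.** We have $D\le m$, $|U|/D\le16n$ and $1/\eta=\tilde O(r)$. Steps 1, 3 and 4 use $\tilde O(r^2(m+n))$ queries. Since $g=\tilde O(Rm/D)$, Step 5 uses
$$\tilde O\big(g|U|/F+gD\big)=\tilde O\big(Rmn/F+Rm\big)$$
queries. No entry needs to be queried twice, and each round has $O(L)$ batches. ∎

### B.5 Proof of Theorems 3.1 and 4.1

Let $F'=F/L^3$. By Proposition 4.1 and a union bound, with probability at least $3/4$ every piece has at most $F'$ errors.

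A piece $H\subseteq A\times B$ with $|H|>F'$ uses at most
$$\min\Big\{|H|,\ \tilde O\Big(R\big(|A|+|B|+|A||B|/F'\big)\Big)\Big\}$$
queries. Its window from Lemma 4.2 has more than $F'/2$ entries. By that lemma, the displayed quantity is $\tilde O(\Psi_R(G,F'/2))$. Summing over at most $L^3$ pieces completes the proof. ∎

## Appendix C: Proofs for Section 5

We use random matrices and fix the learner's randomness. The following observation is used three times.

**Sign observation.** Condition on information that includes all the answers. Suppose that each of $z\ge1$ specified entries is still a uniform sign. Each is then predicted wrongly with probability at least $1/2$. Since the fraction that is wrong is at most $1$, more than $z/4$ are wrong with probability at least $1/3$.

### C.1 Proof of Theorem 5.1

Write $q=q_r(G,F)$.

**Step 1: The linear terms.** We claim that every $H\subseteq G$ with $|H|\ge16F$ satisfies
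$$q\ge\min\{|H|,\ rs_H\}/16.\tag{3}$$

Color the columns with $r$ colors. A *cell* consists of the entries of $H$ with a given row and color. Under a uniform coloring, the cell of a given entry has expected size at most $1+k_H/r$. So we can fix a coloring for which at least half of $H$ lies in cells of size at most $2(1+k_H/r)$.

Assign an independent uniform sign to each pair of a row and a color. This defines a matrix of rank at most $r$. If $q\le|H|/(8(1+k_H/r))$, then at least $|H|/4\ge4F$ entries lie in cells whose sign is never seen. The learner fails with probability at least $1/3$, a contradiction. This proves (3). By symmetry, it also holds with $t_H$.

**Step 2: Blocks.** Let $H$ be a window with $|H|>32F$. Put $\kappa=(mn)^{-1/r}$ and $x=|H|/(k_H\ell_H)$, and let
$$N=\min\big\{|H|,\ \max\{r,\lfloor\kappa rx/100\rfloor\}\big\},\qquad z=\lceil8F/N\rceil .$$
We will show that $q\ge|H|/(200z)$.

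Cut each row of $H$ into blocks of exactly $z$ entries. Suppose first that more than half of $H$ is left over. The leftover set has row degrees below $z$, and (3) applied to it gives $q\ge|H|/(32z)$.

Otherwise there are $b\ge|H|/(2z)$ blocks. We have $N\le b$: if $z=1$ then $b=|H|$, and if $z\ge2$ then $Nz\le16F<|H|/2$. Choose $N$ distinct blocks uniformly, and fill each with one independent uniform sign. Put zero elsewhere on $G$.

**Step 3: The table has a rank-$r$ completion.** Call a column *overloaded* if it has entries of $H$ in more than $r$ of the rows that contain chosen blocks. This is impossible if $N\le r$.

If $N>r$, then $N\le\kappa rx/100$. The rows that meet a given column contain at most a fraction $2/x$ of the blocks. The probability that some column is overloaded is therefore at most
$$n\binom N{r+1}(2/x)^{r+1}\le n\,(e\kappa/50)^{r+1}<0.01 .$$

Suppose that no column is overloaded. Give each row $i$ that contains a chosen block the vector $(1,i,\dots,i^{r-1})$, and give all other rows the zero vector. Because $H$ is a window, each of its columns meets at most $r$ nonzero rows within $G$. Their vectors are independent, so some column vector interpolates the required values. Give the remaining columns the zero vector. This realizes the table with rank at most $r$.

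**Step 4: The blocks are hard to find.** Suppose $q\le b/100$. By symmetry, the expected number of chosen blocks that the learner touches is at most $N/100$. With probability at least $0.98$, it misses at least half of them, and these contain at least $Nz/2\ge4F$ entries.

The table is then realizable and the learner fails with probability at least $0.98/3-0.01>1/4$, a contradiction. Hence $q\ge|H|/(200z)$.

Using $z\le1+8F/N$ and $x|H|=s_Ht_H$, we obtain
$$q\ge c\min\Big\{|H|,\ \frac{r|H|}F+\frac{\kappa\,r\,s_Ht_H}F\Big\}.\tag{4}$$
Combining (4) with both versions of (3) proves the theorem. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** The lower bound is (4) with $H=G$.

For the upper bound, use cross approximation starting from the zero predictor. Query $\lceil(n^2/F)\ln(4r+4)\rceil$ random entries, and stop if all are predicted correctly. Otherwise, query the row and column of a wrong entry and perform one step of Gaussian elimination on the residual. This lowers its rank by one. Then repeat.

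There are at most $r+1$ tests. Each accepts a predictor with more than $F$ errors with probability at most $1/(4r+4)$. Since $F\le n$, the total number of queries is $\tilde O(rn^2/F)$.

**Part 2.** Alon et al. (2012) construct, for arbitrarily large $\nu$, a graph with $\nu$ vertices and $(1-o(1))\binom\nu2$ edges that is an edge-disjoint union of induced matchings of size $\nu^{1-o(1)}$.

Take $\nu\ge32$ large. The adjacency matrix of this graph is a mask $G_0\subseteq[\nu]^2$ with $N\ge\nu^2/2$ entries. It is partitioned into at most $r$ induced bipartite matchings, where we may take $\nu\le r=\nu^{1+o(1)}$.

Replace each row and column by $\beta=\lfloor n/\nu\rfloor$ copies. Each entry of $G_0$ becomes a $\beta\times\beta$ tile. The resulting mask $G$ has $N\beta^2\ge n^2/8$ entries.

Put $z=\lceil8F/N\rceil$. Since $F\le n$ and $\nu\ge32$, we have $z\le\beta$. Cut the rows of each tile into blocks of $z$ entries, which gives $b\ge\beta^2/(2z)$ blocks per tile. Independently in each tile, fill one uniformly chosen block with a uniform sign, and put zero elsewhere.

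For each matching, let $u$ carry the signs on the rows of its chosen blocks, and let $v$ indicate their columns. Because the matching is induced, $uv^\top$ is nonzero on $G$ exactly at those blocks. Summing over the matchings realizes the table with rank at most $r$.

Suppose the learner makes at most $Nb/400$ queries. At most $N/4$ tiles receive more than $b/100$ of them. In any one tile, the first $\lfloor b/100\rfloor$ queries find the chosen block with probability at most $1/100$. By Markov's inequality, with probability at least $0.96$ at least $N/2$ blocks are never found. The sign observation then gives failure with probability at least $0.32$. Therefore
$$q_r(G,F)\ge\frac{Nb}{400}\ge\frac{n^2}{6400z}\ge c\min\Big\{n^2,\ \frac{r^{2-o(1)}n^2}F\Big\}.\qquad∎$$
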